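# Curvature-Free Sampling on Symmetric Spaces with Subpolynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many gradient queries are needed to sample from $\pi\propto e^{-V}$ on a $d$-dimensional Riemannian manifold when $V$ is $\beta$-smooth and possibly nonconvex. Existing bounds on curved spaces are polynomial in $d$. We show that the optimal dimension exponent is zero on every Riemannian symmetric space and on products of Stiefel manifolds. Under a log-Sobolev inequality (LSI) with constant $\alpha$, total-variation error $\varepsilon$ is reached from any point $x_0$ with
$$C_\nu\,\kappa\,\bigl(d+\kappa+\varepsilon^{-1}+|\nabla V(x_0)|^2/\beta\bigr)^\nu$$
queries, where $\kappa=1+\beta/\alpha$ and $\nu>0$ is arbitrary. The constant $C_\nu$ does not depend on the manifold. A warm-start version under a Poincaré inequality (PI) covers hyperbolic spaces and positive definite matrices. The linear dependence on $\kappa$ is optimal up to logarithms. On general manifolds of bounded curvature, the same bounds hold for Lipschitz potentials once explicit curvature terms are added to $\beta$.

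## 1 Introduction

Many distributions in statistics and machine learning live on curved spaces: directions, orthonormal frames, subspaces, rotations, covariance matrices and hyperbolic embeddings. Nonasymptotic guarantees are available for Riemannian Langevin algorithms [WLP20, GV22, CZS22, LE23], for kinetic Langevin dynamics on Lie groups [KT24], and for a proximal sampler built from the heat kernel [GBM25]. For general smooth potentials, all such query bounds that we know of are polynomial in the dimension.

In flat space, polynomial dependence can be avoided. OpenAI [Ope26] showed that $C_\nu d^\nu$ queries suffice for well-conditioned log-concave targets on $\mathbb R^d$, for every $\nu>0$. Guo et al. [GYH+26] extended this to LSI and PI. Both constructions rely on the linear structure of $\mathbb R^d$, and curvature is known to raise the query complexity of optimization [CB22]. This leaves a basic question: *does curvature force a polynomial number of gradient queries for sampling?* We show that on symmetric spaces it does not, and that curvature need not appear in the bound at all.

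Our algorithm is a geodesic version of the proximal sampler [LST21, CCSW22]. It moves along a random geodesic, then samples the velocity of a return geodesic. The second step is a Euclidean sampling problem in one tangent space. The difficulty is to keep that problem well conditioned for long steps. The usual bound on the Hessian of $V\circ\exp_y$ contains the product of the sectional curvature, the step length and $|\nabla V|$, and the last two factors both grow with $d$.

**Contributions.** Our upper bounds hold on every run of the algorithm, with unrestricted computation between queries.

- On symmetric spaces and products of Stiefel manifolds, we obtain subpolynomial bounds under LSI from any starting point (Thm. 1) and under PI from a warm start (Thm. 2). Neither bound involves curvature, diameter or injectivity radius.
- We extend both results to complete manifolds whose curvature tensor and its derivative are bounded (Thm. 3).
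- We show that $\Omega(\kappa/\log^2\kappa)$ queries are necessary on a symmetric space of each dimension $d\ge2$ (Thm. 13).

**Technical overview.** Parallel transport around a short loop rotates tangent vectors, so a function with a bounded Hessian cannot have a large gradient along a curved plane. On a symmetric space this gives $\|\operatorname{ad}\nabla V\|\le4\beta$ everywhere. This operator norm is the quantity that controls the curvature terms in the Hessian of $V\circ\exp_y$.

We then clip velocities in the same norm. This makes the return problem smooth on the whole tangent space and keeps the chain exactly reversible. The resulting kernel does not come from a heat semigroup, so we prove convergence through a joint recursion for entropy and Fisher information. Finally, we rescale the irreducible factors of the space separately, which removes the Ricci curvature from the bound.

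## 2 Background and main results

**Assumption on the target distribution.** Let $(M,g)$ be a known complete connected Riemannian manifold of dimension $d\ge2$. The target is $\pi(dx)\propto e^{-V(x)}dx$, where $dx$ is the volume measure. The potential is $\beta$-smooth: $V\in C^2$ and $-\beta g\preceq\nabla^2V\preceq\beta g$. A query at $x$ returns $\nabla V(x)$.

**Notations and definitions.** We write $|\cdot|$ for the metric norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. The Rényi divergence of order two is $D_2=\log(1+\chi^2)$. The letters $c,C$ denote universal positive constants.

### 2.1 Symmetric spaces

A manifold is *symmetric* if the geodesic reflection at each point is a global isometry. Examples are spheres, tori, Grassmannians, compact Lie groups with bi-invariant metrics, hyperbolic spaces, positive definite matrices with the affine-invariant metric, and their products.

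Every symmetric space is the quotient, by a finite group of isometries, of a product
$$M_0\times M_1\times\dots\times M_s. \tag{1}$$
Here $M_0$ is a Euclidean space times a flat torus, and the other factors are irreducible symmetric spaces [Wol11, §8.3]. On $M_i$ we have $\operatorname{Ric}=\rho_ig$, with $\rho_0=0$. An irreducible factor is compact if $\rho_i>0$ and *of noncompact type* if $\rho_i<0$.

We also treat the Stiefel manifolds $\{X\in\mathbb R^{n\times k}:X^{\mathrm T}X=I\}$, $k<n$, with the Frobenius metric.

### 2.2 Functional inequalities

Let $\mathcal F$ be the class of $C^1$ functions with bounded gradient and $0<\inf f\le\sup f<\infty$. We use one notation for both inequalities:

- In the LSI case, $H_\mu(f)=\mathbb E_\mu[f\log(f/\mathbb E_\mu f)]$ and $\omega(t)=t$.
- In the PI case, $H_\mu(f)=\operatorname{Var}_\mu f$ and $\omega(t)=1$.

Put $I_\mu(f)=\mathbb E_\mu[|\nabla f|^2/\omega(f)]$, and omit the subscript when $\mu=\pi$. Then $\alpha$-LSI means $H\le I/(2\alpha)$ on $\mathcal F$, and $\alpha$-PI means $H\le I/\alpha$. The algorithm knows $\alpha$ and $\beta$. We set $\kappa=1+\beta/\alpha$, since $\alpha$ can exceed $\beta$ on a compact space.

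Suppose $\mu\propto e^{-U}$ satisfies $\operatorname{Ric}+\nabla^2U\succeq mg$ with $m>0$. Then $H_\mu\le I_\mu/m$, and every $\lambda$-Lipschitz map $s$ into a Euclidean space satisfies
$$\frac{|\operatorname{Cov}_\mu(f,s)|^2}{\omega(\mathbb E_\mu f)}\le\frac{2\lambda^2}{m}H_\mu(f). \tag{2}$$
In the LSI case, (2) follows from Talagrand's inequality $W_2^2\le(2/m)\operatorname{KL}$. In the PI case it follows from Cauchy–Schwarz and the PI for $\mu$. See [BGL14] for these facts. Cauchy–Schwarz also gives, for any random vector $Z$,
$$\frac{|\mathbb EZ|^2}{\omega(\mathbb Ef)}\le\mathbb E\frac{|Z|^2}{\omega(f)}. \tag{3}$$

### 2.3 Sampling guarantees

In the following statements, $\nu>0$ is arbitrary, $C_\nu$ depends only on $\nu$, and $0<\varepsilon<1/4$.

**Theorem 1 (Any starting point under LSI).** Let $M$ be a symmetric space or a product of Stiefel manifolds, and let $\pi$ satisfy $\alpha$-LSI. Given any $x_0\in M$, put $G_0=|\nabla V(x_0)|^2/\beta$. A sample within total-variation distance $\varepsilon$ of $\pi$ can be drawn with at most
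$$C_\nu\kappa(d+\kappa+\varepsilon^{-1}+G_0)^\nu$$
gradient queries.

**Theorem 2 (Warm start under PI).** Let $M$ be as in Thm. 1, and let $\pi$ satisfy $\alpha$-PI. Suppose we are given a number $B\ge1$ and one draw from a law $\eta_0$ with $D_2(\eta_0\|\pi)\le B$. Then the same accuracy is reached with at most
$$C_\nu\kappa B(d+\kappa+\varepsilon^{-1}+B)^\nu$$
gradient queries.

**Theorem 3 (Bounded curvature).** Let $M$ be any complete manifold whose curvature tensor satisfies $\|R\|\le K$ and $\|\nabla R\|\le K^{3/2}$ as multilinear forms, for a known $K>0$. Suppose $|\nabla V|\le\ell$ for a known $\ell$. Then the conclusions of Thms. 1 and 2 hold with
$$\kappa=1+\frac{\beta+Kd+\ell\sqrt K}{\alpha}.$$

**Interpretation.** Thms. 1 and 2 match the Euclidean bounds of [GYH+26]. For fixed $\kappa$, accuracy and initialization quality, the query count is $d^{o(1)}$, uniformly over all the spaces covered.

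If $M$ has a factor of noncompact type, Thm. 2 is the relevant statement. By Lem. 9, a smooth potential is Lipschitz along such a factor. The target then lacks Gaussian tails and cannot satisfy an LSI. For the same reason, the LSI part of Thm. 3 concerns compact manifolds.

## 3 Implementation of the geodesic proximal sampler

To cover quotient spaces, we allow a known compact group $\Gamma$ of isometries that preserves $V$. We then require the functional inequality only for $\Gamma$-invariant functions, which we call *invariant*.

### 3.1 The Euclidean sampling algorithm

We use the following case of [GYH+26, Thm. 1], which rests on [Ope26].

**Proposition 4 (Euclidean sampler).** Let $d\ge2$, and let $W\in C^2(\mathbb R^d)$ satisfy $mI\preceq\nabla^2W\preceq3mI$ for a known $m>0$. For every $\nu>0$ and $0<\eta<1/4$, there is an algorithm that samples the density proportional to $e^{-W}$ within total-variation distance $\eta$. On every run it makes at most $C_\nu(d+\eta^{-1}+|\nabla W(0)|^2/m)^\nu$ queries to $\nabla W$.

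### 3.2 Clipped geodesic steps

A *clipping map* is a smooth map $\psi:TM\to TM$ that sends each tangent space to itself, is odd, and commutes with parallel transport and with $\Gamma$. Define
$$\Psi(y,v)=\exp_y\psi(v),\qquad T(y,v)=\bigl(\Psi(y,v),-Pv\bigr),$$
where $P$ is parallel transport along $t\mapsto\exp_y(t\psi(v))$, $0\le t\le1$.

**Lemma 5 (Reversibility).** The map $T$ is an involution of $TM$ and preserves the measure $dy\,dv$.

*Proof.* The velocity of the geodesic at time $t$ is $P_t\psi(v)=\psi(P_tv)$. Hence $(y,v)\mapsto(\exp_yt\psi(v),P_tv)$ is the flow of the vector field
$$\psi^i\partial_{y^i}-\Gamma^k_{ij}\psi^iv^j\partial_{v^k},$$
where $\Gamma^k_{ij}$ are the Christoffel symbols. At the origin of normal coordinates, these symbols and the first derivatives of $g$ vanish. So does $\partial_y\psi$, because $\psi$ commutes with transport. The field is therefore divergence-free.

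The flip $v\mapsto-v$ also preserves the measure. Since $\psi$ is odd, a second application of $T$ retraces the geodesic and returns $(y,v)$. ∎

Fix a step size $h>0$. Throughout, $U$ denotes an $\mathcal N(0,hI)$ vector in the relevant tangent space. Let $\Pi$ be the law of $T(X,U)$ for $X\sim\pi$. By Lem. 5, its density is proportional to $e^{-W_y(v)}$, where
$$W_y(v)=\frac{|v|^2}{2h}+V(\Psi(y,v)).$$
Write $q_y\propto e^{-W_y}$ for the conditional law on $T_yM$, and $\pi_h$ for the marginal law of $y$. The *exact chain* is
$$Y_k=\Psi(X_k,U_k),\qquad v_k\sim q_{Y_k},\qquad X_{k+1}=\Psi(Y_k,v_k).$$

If $X_k$ has density $f$ relative to $\pi$, then $T(X_k,U_k)$ has density $f\circ\Psi$ relative to $\Pi$. Hence $Y_k$ has density $\bar f$ relative to $\pi_h$, and $X_{k+1}$ has density $\mathcal Pf$ relative to $\pi$, where
$$\bar f(y)=\mathbb E_{q_y}f(\Psi(y,v)),\qquad\mathcal Pf(x)=\mathbb E\,\bar f(\Psi(x,U)). \tag{4}$$

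### 3.3 Convergence of the exact chain

Let $J^{\rm ver}$ be the derivative of $\Psi(y,v)$ in $v$. Let $J^{\rm hor}$ be its derivative in $y$ when $v$ is moved by parallel transport. The corresponding gradients of $V\circ\Psi$ are
$$a^{\rm ver}=(J^{\rm ver})^{\mathrm T}\nabla V(\Psi),\qquad a^{\rm hor}=(J^{\rm hor})^{\mathrm T}\nabla V(\Psi).$$

**Definition 6 (Normalized instance).** Fix universal constants $L\ge1$ and $c>0$ such that $h=c/\log d\le1/(2L)$. The triple $(M,V,\psi)$ is *normalized with parameter $\kappa\ge1$* if:

- **(N0)** $\operatorname{Ric}\succeq-g$, the potential $V$ is $1$-smooth, and $H(f)\le8\kappa I(f)$ for invariant $f\in\mathcal F$.
- **(N1)** $\|J^{\rm hor}\|\le2$ and $\|J^{\rm ver}\|\le L$ everywhere.
- **(N2)** $a^{\rm hor}$ and $a^{\rm ver}$ are $L$-Lipschitz in $v$.
- **(N3)** $\mathbb E\|(J^{\rm hor}-J^{\rm ver})(T(x,U))\|^2\le1/16$ for every $x$.

By (N2), the Hessian of $W_y$ lies between $1/(2h)$ and $3/(2h)$, so Prop. 4 applies to $q_y$.

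**Proposition 7 (Convergence).** Consider a normalized instance and put $\tau=1+2048\kappa/h$. Every invariant $f\in\mathcal F$ satisfies
$$H(\mathcal P^kf)\le\tau(1+1/\tau)^{-k}I(f).$$
In the PI case, moreover, $\operatorname{Var}_\pi(\mathcal P^kf)\le(1+1/\tau)^{-k}\operatorname{Var}_\pi f$ for every invariant $f\in L^2(\pi)$.

*Proof.* Under $q=q_y$, we evaluate $f$ and $\nabla f$ at $\Psi(y,v)$. The integrands below have Gaussian tails, locally uniformly in $y$. Parallel transport preserves $|v|$ and $dv$, so differentiating (4) gives
$$\nabla\bar f=\mathbb E_q[(J^{\rm hor})^{\mathrm T}\nabla f]-\operatorname{Cov}_q(f,a^{\rm hor}).$$
Integration by parts in $v$ gives
$$\mathbb E_q[(J^{\rm ver})^{\mathrm T}\nabla f]=\operatorname{Cov}_q(f,\,v/h+a^{\rm ver}).$$
Combining the two identities,
$$\nabla\bar f=\mathbb E_q[(J^{\rm hor}-J^{\rm ver})^{\mathrm T}\nabla f]+\operatorname{Cov}_q\bigl(f,\ v/h+a^{\rm ver}-a^{\rm hor}\bigr).$$
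The field in the covariance is $(2/h)$-Lipschitz. By (3), and by (2) with $m=1/(2h)$,
$$\frac{|\nabla\bar f|^2}{\omega(\bar f)}\le2\,\mathbb E_q\Bigl[\|J^{\rm hor}-J^{\rm ver}\|^2\frac{|\nabla f|^2}{\omega(f)}\Bigr]+\frac{32}hH_q(f).$$
Integrate against $\pi_h$. In the first term, write $(y,v)=T(X,U)$ with $X\sim\pi$ and use (N3). In the second, use the chain rule for $H$. This yields
$$I_{\pi_h}(\bar f)\le\tfrac18I(f)+\frac{32}h\bigl(H(f)-H_{\pi_h}(\bar f)\bigr).$$

Next, $\nabla\mathcal Pf=\mathbb E[(J^{\rm hor})^{\mathrm T}\nabla\bar f]$, so (N1) and (3) give $I(\mathcal Pf)\le4I_{\pi_h}(\bar f)$. Jensen's inequality gives $H(\mathcal Pf)\le H_{\pi_h}(\bar f)$. The gradient formulas also show that $\mathcal Pf\in\mathcal F$, and $\mathcal Pf$ is invariant. Writing $H_k$ and $I_k$ for the values at $\mathcal P^kf$, we obtain
$$I_{k+1}\le\tfrac12I_k+\frac{128}h(H_k-H_{k+1}).$$
Thus $\Phi_k=I_k+(256/h)H_k$ satisfies $\Phi_{k+1}+I_{k+1}\le\Phi_k$. By (N0), $H_k\le\Phi_k\le\tau I_k$. The first claim follows.

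For the second claim, $\mathcal P$ is the composition of the conditional expectation $f\mapsto\bar f$ with its adjoint. It is therefore self-adjoint and positive semidefinite on $L^2(\pi)$. By the first claim, the spectral measure of $f-\mathbb E_\pi f$ is supported in $[0,(1+1/\tau)^{-1/2}]$ for every invariant $f\in\mathcal F$. These functions are dense among the invariant mean-zero functions. ∎

### 3.4 The outer algorithm and accumulation of errors

Under LSI, put $Q=d+\kappa+\varepsilon^{-1}+G_0$ and $N=\lceil C\kappa\log^2Q\rceil$. Under PI, put $Q=d+\kappa+\varepsilon^{-1}+B$ and $N=\lceil C\kappa B\log^2Q\rceil$. In both cases set $\Theta=CNQ^4/\varepsilon$.

> **Algorithm 1: Geodesic proximal sampling**
>
> 1. Under LSI, draw $x$ with density proportional to $(1-\operatorname{dist}(x,x_0))_+^2$. Under PI, take the supplied draw. Apply a Haar-random element of $\Gamma$ to $x$.
> 2. Repeat $N$ times:
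>    - Draw $U\sim\mathcal N(0,hI)$ in $T_xM$ and set $y\gets\Psi(x,U)$.
>    - If $|\nabla V(y)|>\Theta$, stop and return $y$.
>    - Draw $v$ from $q_y$ to accuracy $\varepsilon/(4N)$ using Prop. 4.
>    - Set $x\gets\Psi(y,v)$.
> 3. Return $x$.

**Proposition 8 (From the exact chain to the algorithm).** Consider a normalized instance. Under LSI assume $|\nabla V(x_0)|^2\le G_0$, and under PI assume $D_2(\eta_0\|\pi)\le B$. Then Alg. 1 has total-variation error at most $\varepsilon$ and meets the query bound of Thm. 1 or Thm. 2, respectively.

The proof is in App. B. It remains to normalize the instances in the three theorems.

## 4 Sampling on symmetric spaces

Let $M$ have the form (1). We identify $T_yM$ with the summand $\mathfrak p$ in the Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. For $z\in\mathfrak g$, write $\|z\|_{\rm ad}=\|\operatorname{ad}z\|$. For a tangent vector, $\|v\|_{\rm ad}^2=\|R(\cdot,v)v\|$. On $SO(n)$, for example, $\|v\|_{\rm ad}$ is at most twice the spectral norm of the skew matrix $v$.

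**Lemma 9 (Smoothness bounds the gradient).** Every $\beta$-smooth $V$ satisfies $\|\nabla V\|_{\rm ad}\le4\beta$. If $e^{-V}$ is integrable, then also $\operatorname{Ric}\succeq-4\beta g$.

Negative curvature is thus already accounted for by $\beta$. Large positive curvature can be scaled away.

**Lemma 10 (Rescaling).** Multiply the metric of each factor $M_i$ by $\max\{4\beta,|\rho_i|\}$, and call the result $g'$. Then $\Gamma$ preserves $g'$, and $-g'\preceq\operatorname{Ric}\preceq g'$. In this metric, $V$ is $\frac14$-smooth and (N0) holds with $\kappa=1+\beta/\alpha$.

**Proposition 11 (Spectral clipping).** In the metric $g'$, there is an explicit clipping map that satisfies (N1)–(N3).

The rescaling leaves $\pi$ unchanged and gives $|\nabla V(x_0)|^2_{g'}\le G_0$. Prop. 8 therefore proves Thms. 1 and 2 for the products (1), with any $\Gamma$. For a general symmetric space, we lift $V$ to its finite cover, take $\Gamma$ to be the deck group, and project the output. App. C contains the proofs and the reduction for Stiefel manifolds.

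**A compact example.** Let $M$ be a product of $m$ unit spheres $S^n$, and let $\beta\le(n-1)/2$. The Bakry–Émery criterion gives $\kappa\le2$, and $G_0\le\beta\operatorname{diam}(M)^2\le5d$. Although $V$ may oscillate by order $d=mn$, Thm. 1 needs only $C_\nu(d+\varepsilon^{-1})^\nu$ queries.

**A hyperbolic example.** On $\mathbb H^d$, let $r$ be the distance to a fixed point and let $V=\beta\log\cosh r$ with $\beta\ge8d$. This potential is $\beta$-smooth, and $\operatorname{Ric}+\nabla^2V\succeq\beta g/4$ on the unit ball. Moreover,
$$(\Delta-\nabla V\cdot\nabla)\cosh r=(d-\beta\tanh^2r)\cosh r.$$
The Lyapunov criterion of [BBCG08] gives a PI with $\kappa=O(1)$. So the class in Thm. 2 contains well-conditioned hyperbolic targets in every dimension.

## 5 Bounded curvature and a lower bound

### 5.1 Proof outline for Thm. 3

Without symmetry, we clip the length of the velocity. A Gaussian step must then be shorter than $K^{-1/2}$, which produces the term $Kd$.

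**Proposition 12 (Radial clipping).** Under the assumptions of Thm. 3, multiply the metric by $\beta+Kd+\ell\sqrt K$. Then a radial clipping map makes the instance normalized, with the parameter $\kappa$ of Thm. 3.

This is proved in App. D. Together with Prop. 8, it gives Thm. 3.

### 5.2 The dependence on the condition number

**Theorem 13 (Lower bound).** Let $d\ge2$ and $M=S^2\times(S^1)^{d-2}$. For every sufficiently large $\kappa$, there are $\alpha,\beta$ with $1+\beta/\alpha\le\kappa$ such that the following holds. Suppose a randomized algorithm makes at most $q$ value-and-gradient queries and has total-variation error at most $1/4$ on every $\beta$-smooth $\alpha$-LSI target with $\nabla V(x_0)=0$. Then $q\ge c\kappa/\log^2\kappa$.

The hard targets hide half of their mass in one of many small caps. In two dimensions, such a cap worsens the LSI constant by only a logarithmic factor (App. E). When $d$, $\varepsilon^{-1}$ and $G_0$ are polynomial in $\kappa$, Thms. 1 and 13 identify the worst-case query complexity over symmetric spaces as $\kappa^{1+o(1)}$.

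## 6 Conclusions and Discussions

On symmetric spaces and Stiefel manifolds, smoothness and a functional inequality are enough for sampling with subpolynomially many queries, and the bounds contain no geometric parameter.

Our results concern queries only. The constants $C_\nu$ are not quantified, and the dependence on accuracy is $\varepsilon^{-\nu}$ rather than polylogarithmic. We do not know whether the curvature terms in Thm. 3 are necessary. On spaces of noncompact type, our subpolynomial bound needs a warm start. A cold-start result for potentials that are smooth only on the bulk of the distribution would be a natural next step.

## References

- [BBCG08] D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.
- [Bec93] W. Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann. of Math.*, 1993.
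- [BG13] S. Byrne, M. Girolami. Geodesic Monte Carlo on embedded manifolds. *Scand. J. Stat.*, 2013.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [CB22] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT, 2022.
- [CB23] C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. *Found. Comput. Math.*, 2023.
- [CCI+26] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco, D. Pérez-García. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453.
- [CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- [CGLL23] S. Chewi, P. Gerber, H. Lee, C. Lu. Fisher information lower bounds for sampling. ALT, 2023.
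- [CZS22] X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. NeurIPS, 2022.
- [GBM25] Y. Guan, K. Balasubramanian, S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265.
- [GV22] K. Gatmiry, S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
- [GWM] Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
- [GYH+26] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- [Hel78] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- [KT24] L. Kong, M. Tao. Convergence of kinetic Langevin Monte Carlo on Lie groups. COLT, 2024.
- [LE23] M. Li, M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 2023.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
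- [MS18] O. Mangoubi, A. Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. *Ann. Appl. Probab.*, 2018.
- [Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- [OR07] F. Otto, M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*, 2007.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Vil09] C. Villani. *Hypocoercivity*. Mem. Amer. Math. Soc., 2009.
- [WLP20] X. Wang, Q. Lei, I. Panageas. Fast convergence of Langevin dynamics on manifold: geodesics meet log-Sobolev. NeurIPS, 2020.
- [Wol11] J. Wolf. *Spaces of Constant Curvature*, 6th ed. AMS, 2011.
- [ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

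## A Related Work

The closest algorithm is the Riemannian proximal sampler of [GBM25]. It uses Brownian increments and an oracle for heat-kernel conditionals, and its number of outer iterations is logarithmic in the accuracy. Our conditional is an explicit density on a tangent space, and we count all gradient queries, including those spent on the conditional.

Measure preservation by the geodesic flow is classical, and underlies geodesic Monte Carlo [BG13] and geodesic walks [MS18]. The walk in [MS18] targets the uniform distribution. A Metropolis version is analyzed in [GWM], and [CCI+26] studies conditions for rapid mixing of Gibbs measures on manifolds.

Several of our tools have earlier sources. Lyapunov functions that combine entropy and Fisher information come from hypocoercivity [Vil09]. The proof of Lem. 10 is a two-scale argument in the manner of [OR07]. Pullback estimates under bounds on $R$ and $\nabla R$, like those in App. D, appear in [CB23]. App. B follows [GYH+26] in bounding gradients along the exact chain. Hidden-bump lower bounds were used in [CGLL23], and Euclidean lower bounds under LSI are studied in [ZS26].

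## B Proof of Proposition 8

**Initialization and mixing under LSI.** Let $\mu$ have density proportional to $(1-\operatorname{dist}(\cdot,x_0))_+^2$, and let $\mathsf B_r$ be the ball of radius $r$ around $x_0$. Since $\operatorname{Ric}\succeq-g$, the Bishop–Gromov inequality gives
$$\mathbb E_\mu|\nabla\log\mu|^2\le\frac{4\operatorname{vol}\mathsf B_1}{d^{-2}\operatorname{vol}\mathsf B_{1-1/d}}\le Cd^2.$$
On $\mathsf B_1$ we have $|\nabla V|\le\sqrt{G_0}+1$. Hence $I(d\mu/d\pi)\le CQ^2$.

The function $\sqrt{d\mu/d\pi}$ is Lipschitz with compact support. Mollify it, square it, add a small positive constant, normalize, and average over $\Gamma$. By convexity of $I$, this gives an invariant density $f_0\in\mathcal F$ with $I(f_0)\le CQ^2$. We can arrange that $f_0\pi$ is within $\varepsilon/4$ of the algorithm's initial law.

Start the exact chain from $f_0\pi$. By Prop. 7 and Pinsker's inequality, the law of $X_N$ is within $\varepsilon/4$ of $\pi$. By (N0) and data processing, every $X_k$ has KL divergence at most $CQ^3$ from $\pi$.

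**Initialization and mixing under PI.** Start the exact chain from the algorithm's initial law. This law is invariant and has $\chi^2\le e^B$. By the second part of Prop. 7, the law of $X_N$ is within $\varepsilon/4$ of $\pi$. Every $X_k$ has KL divergence at most $B\le Q$.

**Gradients along the exact chain.** Let $F=|\nabla V|$, an invariant $1$-Lipschitz function. For a compactly supported Lipschitz cutoff $0\le\zeta\le1$, integration by parts gives
$$\mathbb E_\pi\zeta^2F^2=\mathbb E_\pi\zeta^2\Delta V+2\mathbb E_\pi\zeta\langle\nabla\zeta,\nabla V\rangle\le d+2\sup|\nabla\zeta|\,(\mathbb E_\pi\zeta^2F^2)^{1/2}.$$
By completeness we can let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. Thus $\mathbb E_\pi F^2\le d$.

In both cases, (N0) implies $\operatorname{Var}_\pi f\le16\kappa\,\mathbb E_\pi|\nabla f|^2$ for invariant $f$. The standard exponential-moment bound under PI [GYH+26, App. D] then gives
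$$\log\mathbb E_\pi e^{(F-\mathbb E_\pi F)/(4\sqrt\kappa)}\le1.$$
Its proof tests the PI only on functions of $F$, and these are invariant. By the variational formula for KL divergence,
$$\mathbb EF(X_k)\le\sqrt d+4\sqrt\kappa\,(CQ^3+1).$$
Since $\Psi(x,0)=x$, (N1) gives $\operatorname{dist}(X_k,Y_k)\le L|U_k|$. Therefore $\mathbb EF(Y_k)\le CQ^4$. By Markov's inequality, $F(Y_k)>\Theta$ for some $k<N$ with probability at most $\varepsilon/4$.

**Error and cost.** Couple the algorithm with the exact chain until they first differ. The initialization, the stopping rule, the $N$ approximate draws and the mixing error each contribute at most $\varepsilon/4$.

Each gradient of $W_y$ costs one gradient of $V$. Whenever Prop. 4 is called, $|\nabla W_y(0)|\le L\Theta$. Since $N\le CQ^3$, the quantity raised to a power in Prop. 4 is at most $CQ^{16}$. Using the exponent $\nu/32$ there, the total cost is at most $C_\nu NQ^{\nu/2}$. Absorbing $\log^2Q$ into $Q^{\nu/2}$ gives the stated bounds. ∎

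## C Proofs for symmetric spaces

### C.1 Standard structure theory

We use the following facts [Hel78]. Each irreducible factor is $G_i/K_i$, with $\mathfrak g_i=\mathfrak k_i\oplus\mathfrak p_i$ semisimple. On $\mathfrak p_i$ we have $R(u,v)w=-[[u,v],w]$, and the Ricci tensor is $-\frac12$ times the Killing form. For the flat factor, $\mathfrak g_0=\mathfrak p_0$ is abelian. We put $\mathfrak g=\bigoplus_i\mathfrak g_i$.

For $v\in\mathfrak p$, the isometry $e^v$ induces parallel transport along $t\mapsto\exp_y(tv)$. For $i\ge1$, the metric extends to $\mathfrak g_i$ so that $\mathfrak k_i\perp\mathfrak p_i$ and
$$\|\operatorname{ad}z\|_2^2=2|\rho_i||z|^2. \tag{5}$$

For $v\in\mathfrak p_i$, put $A_v=\operatorname{ad}v$ if $\rho_i<0$, and $A_v=\sqrt{-1}\operatorname{ad}v$ if $\rho_i>0$. This operator is Hermitian on the complexification of $\mathfrak g_i$, and
$$\operatorname{tr}(A_uA_v)=2|\rho_i|\langle u,v\rangle. \tag{6}$$

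Every vector of $\mathfrak p_i$ lies in a maximal abelian subspace $\mathfrak a\subset\mathfrak p_i$. The operators $A_v$, $v\in\mathfrak a$, are simultaneously diagonalizable. Off their common kernel, their eigenvalues are $\langle\lambda,v\rangle$ with multiplicity $m_\lambda$, where $\lambda$ ranges over the restricted roots $\Sigma\subset\mathfrak a$. We need three properties of these roots.

- **(R1)** $2\langle\lambda,\mu\rangle/|\mu|^2$ is an integer for all $\lambda,\mu\in\Sigma$.
- **(R2)** Each $\lambda\in\Sigma$ is tangent to a complete, totally geodesic immersed surface of constant curvature $\pm|\lambda|^2$.
- **(R3)** If $u\in\mathfrak p_i$ is orthogonal to $\mathfrak a$, then $A_u$ has zero diagonal blocks with respect to the joint eigenspaces.

Finally, antisymmetry of the bracket and the Jacobi identity give
$$|[z,z']|\le\min\{\|z\|_{\rm ad}|z'|,\ |z|\,\|z'\|_{\rm ad}\},\qquad\|[z,z']\|_{\rm ad}\le2\|z\|_{\rm ad}\|z'\|_{\rm ad}. \tag{7}$$

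### C.2 Proof of Lemma 9

First let $V$ be $\beta$-smooth on the simply connected surface of curvature $\pm k^2$. Through any point there is a circle that bounds a disc of area $\pi/k^2$. Its length is at most $\sqrt5\,\pi/k$. By Gauss–Bonnet, parallel transport around this circle is $-I$. The covariant derivative of $\nabla V$ has norm at most $\beta$, so
$$2|\nabla V|\le\beta\sqrt5\,\pi/k<8\beta/k.$$

Now let $b$ be the component of $\nabla V(y)$ in an irreducible factor, and choose $\mathfrak a\ni b$. For $\lambda\in\Sigma$, pull $V$ back to the universal cover of the surface in (R2). The pullback is $\beta$-smooth because the surface is totally geodesic. Hence
$$|\langle\lambda,b\rangle|\le|\lambda|\cdot\frac{4\beta}{|\lambda|}=4\beta.$$
Maximizing over roots and factors proves the first claim.

For the second claim, suppose $\rho_i<-4\beta$. Fix the coordinates in the other factors. For a unit vector $u\in\mathfrak p_i$, put $\sigma=\|A_u\|_1/2>0$. By (6) and the first claim,
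$$\frac d{dt}V(\exp_ytu)\le\frac{4\beta\,\sigma}{|\rho_i|}<\sigma.$$
On $M_i$ the exponential map is a diffeomorphism. Its Jacobian at $tu$ is
$$\prod_{\lambda:\,\langle\lambda,u\rangle>0}\Bigl(\frac{\sinh t\langle\lambda,u\rangle}{t\langle\lambda,u\rangle}\Bigr)^{m_\lambda}=e^{\sigma t-o(t)}.$$
In polar coordinates, the integral of $e^{-V}$ therefore diverges along every ray. This contradicts integrability. ∎

### C.3 Proof of Lemma 10

Scaling each factor by a constant does not change the connection. So it does not change $\operatorname{Ric}$ or $\nabla^2V$ as bilinear forms, and the stated bounds on them follow. The metric $g'$ is determined by $g$ and $\operatorname{Ric}$, so $\Gamma$ preserves it. In the rest of the proof, all norms refer to $g'$.

Write $M=M_+\times M_\circ$, where $M_+$ collects the factors with $|\rho_i|>4\beta$. By Lem. 9 these factors are compact, and $\operatorname{Ric}=g'$ on $M_+$. The conditional law of $x_+$ given $x_\circ$ thus satisfies the hypothesis of (2) with $m=3/4$.

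Let $f\in\mathcal F$ be invariant, and split $I(f)=I_++I_\circ$ according to the two components of $\nabla f$. Put $\hat f=\mathbb E_\pi[f\mid x_\circ]$. Let $H_c=H(f)-H(\hat f)$, which is the average conditional entropy or variance. Then $H_c\le\frac43I_+$.

Differentiating the conditional expectation gives
$$\nabla\hat f=\mathbb E[\nabla_\circ f\mid x_\circ]-\operatorname{Cov}(f,\nabla_\circ V\mid x_\circ).$$
The map $x_+\mapsto\nabla_\circ V$ is $\frac14$-Lipschitz. By (2) and (3), $\hat f\in\mathcal F$ and
$$I(\hat f)\le2I_\circ+\tfrac13H_c\le2I(f).$$

Isometries preserve the splitting, so $\hat f$ is invariant. On $M_\circ$ we have $g'=4\beta g$. The assumed inequality for $\pi$ therefore gives $H(\hat f)\le(4\beta/\alpha)I(\hat f)$. Altogether,
$$H(f)\le\Bigl(\frac43+\frac{8\beta}\alpha\Bigr)I(f)\le8\kappa I(f).\qquad∎$$

### C.4 Proof of Proposition 11

Fix an odd function $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le\frac12$ and $\chi(t)=t$ for $|t|\le\frac14$. Let $\psi$ be the identity on the flat factor. On each irreducible factor, define it by
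$$\langle\psi(v),u\rangle=\frac{\operatorname{tr}(\chi(A_v)A_u)}{2|\rho_i|},\qquad u,v\in\mathfrak p_i. \tag{8}$$
This map is smooth and odd. By (6), $\psi(v)=v$ whenever $\|v\|_{\rm ad}\le\frac14$.

Put $\Xi(t)=\int_0^t\chi$. On each irreducible factor, $\psi$ is the gradient of
$$v\mapsto|\rho_i|^{-1}\operatorname{tr}\Xi\bigl(|R(\cdot,v)v|^{1/2}\bigr).$$
Parallel transport and isometries preserve $R$ and at most permute the factors. So they commute with $\psi$, which is therefore a clipping map.

**The clipped velocity is bounded.** Let $v\in\mathfrak a$. By (R3), $\psi(v)\in\mathfrak a$. An integer $n$ satisfies $|n|\le n^2$, so (R1) gives $|\langle\lambda,\mu\rangle|\le2\langle\lambda,\mu\rangle^2/|\mu|^2$. For every root $\mu$, (8) and (6) now give
$$|\langle\psi(v),\mu\rangle|\le\frac{\sum_\lambda m_\lambda|\langle\lambda,\mu\rangle|}{4|\rho_i|}\le\frac{\sum_\lambda m_\lambda\langle\lambda,\mu\rangle^2}{2|\rho_i||\mu|^2}=1.$$
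Thus $\|\psi(v)\|_{\rm ad}\le1$ for all $v$.

**Derivatives of the clipping map.** Write $\chi(A)=\int\hat\chi(t)e^{\sqrt{-1}\,tA}dt$, where $\hat\chi$ is a Schwartz function. For Hermitian $A,E,E'$, Duhamel's formula gives
$$\|D\chi(A)[E]\|_2\le C\|E\|_2,\qquad\|D^2\chi(A)[E,E']\|_1\le C\|E\|_2\|E'\|_2.$$
Insert these bounds into (8), use (5), and sum over the factors with Cauchy–Schwarz. We obtain
$$\|D\psi\|\le C,\qquad|\langle D^2\psi(v)[u,u'],z\rangle|\le C|u||u'|\,\|z\|_{\rm ad}. \tag{9}$$

**Condition (N1).** Put $w=\psi(v)$. In a parallel frame, the Jacobi equation reads $Z''=(\operatorname{ad}w)^2Z$. Hence
$$J^{\rm hor}=P\,\mathsf C(w),\qquad J^{\rm ver}=P\,\mathsf S(w)D\psi(v), \tag{10}$$
where
$$\mathsf C(w)=\cosh(\operatorname{ad}w),\qquad\mathsf S(w)=\sum_{j\ge0}\frac{(\operatorname{ad}w)^{2j}}{(2j+1)!}.$$
Both operators are symmetric on $\mathfrak p$ and have norm at most $\cosh1<2$. With (9), this proves (N1).

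**Condition (N2).** For a group element $\gamma$, let $b(\gamma)=(d\gamma)^{-1}\nabla V(\gamma y)\in\mathfrak p$. Since $V$ is $\frac14$-smooth, Lem. 9 gives $\|b\|_{\rm ad}\le1$. Consider the derivative of $b(\gamma e^{tz})$ at $t=0$.

- If $z\in\mathfrak p$, it is a covariant derivative of $\nabla V$, of norm at most $|z|/4$.
- If $z\in\mathfrak k$, it equals $-[z,b]$, of norm at most $|z|$ by (7).

The left logarithmic derivative of $e^w$ in a direction $u$ is $\int_0^1e^{-t\operatorname{ad}w}u\,dt$. Hence $w\mapsto b(e^w)$ is $C$-Lipschitz on the convex set $\{\|w\|_{\rm ad}\le1\}$.

On that set, (7) gives $\|(\operatorname{ad}w)^jb\|_{\rm ad}\le2^j$. With $b$ held fixed, the derivative of $(\operatorname{ad}w)^nb$ in the direction $u$ is
$$\sum_{j<n}(\operatorname{ad}w)^{n-1-j}\,[u,(\operatorname{ad}w)^jb].$$
By (7), its norm is at most $2^n|u|$. Summing the power series shows that $\mathsf C(w)b(e^w)$ and $\mathsf S(w)b(e^w)$ are $C$-Lipschitz in $w$, and that $\|\mathsf S(w)b\|_{\rm ad}\le2$.

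By (10),
$$a^{\rm hor}=\mathsf C(w)b(e^w),\qquad a^{\rm ver}=D\psi(v)^{\mathrm T}\mathsf S(w)b(e^w).$$
The chain rule and (9), applied with $z=\mathsf S(w)b$, prove (N2).

**Condition (N3).** If $\|v\|_{\rm ad}<\frac14$, then $D\psi(v)=I$ and
$$\|J^{\rm hor}-J^{\rm ver}\|\le\cosh\tfrac14-1<\tfrac18.$$
Otherwise this norm is at most $2+L$. The map $T$ preserves $\|\cdot\|_{\rm ad}$, so it remains to bound $\mathbb P(\|U\|_{\rm ad}\ge\frac14)$.

Take an orthonormal basis $(e_j)$ of $\mathfrak p$ adapted to the factors, with $A_{e_j}=0$ on the flat factor. By (5) and $|\rho_i|\le1$,
$$\sum_j|[e_j,z]|^2\le\|\operatorname{ad}z\|_2^2\le2|z|^2.$$
Thus $\sum_jA_{e_j}^2\preceq2I$. Since $\dim\mathfrak g\le d^2$, the tail bound for matrix Gaussian series [Tro12, Thm. 4.1] gives
$$\mathbb P(\|U\|_{\rm ad}\ge\tfrac14)\le2d^2e^{-1/(64h)}.$$
This proves (N3) for $h=c/\log d$ with $c$ small enough. ∎

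### C.5 Stiefel manifolds

Let $E=\binom{I_k}{0}$. Lift $V$ to $SO(n)$, with the Frobenius metric, by $\widetilde V(O)=V(OE)$. Haar measure projects to the Stiefel volume. By rotation it suffices to compute at $E$, where the Riemannian gradient has the form $\binom{A}{D}$ with $A$ skew.

Take orthonormal vectors $a,b\in\mathbb R^n$, with $b$ in the column span of $E$ and $a$ either in that span or orthogonal to it. Put $Z=ab^{\mathrm T}-ba^{\mathrm T}$. The curve $e^{tZ}E$ has normal acceleration, so it is a geodesic of period $2\pi$.

The derivative of $V$ along this curve vanishes at some $|t|\le\pi$. Hence $|\langle\nabla V,ZE\rangle|\le\pi\beta|ZE|^2$. The two choices of $a$ give $\|A\|\le\pi\beta$ and $\|D\|\le\pi\beta$. So the matrix $\nabla V$ has operator norm at most $5\beta$.

For an arbitrary skew matrix $Z$, it follows that
$$\Bigl|\frac{d^2}{dt^2}V(e^{tZ}E)\Big|_{t=0}\Bigr|\le\beta|ZE|^2+|\langle\nabla V,Z^2E\rangle|\le6\beta|Z|^2.$$
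Thus $\widetilde V$ is $6\beta$-smooth.

If a function has gradient $\binom AD$, the gradient of its lift has squared norm $|A|^2+|D|^2/2$. The functional inequality therefore holds for lifted functions with constant $\alpha/2$. For $n\ge3$, we pass to the double cover $\operatorname{Spin}(n)$, which has the form (1). We let $\Gamma$ be the stabilizer of $E$, acting by right multiplication.

The parameter $\kappa$ grows by a factor of at most $12$, while $G_0$ and $B$ do not increase. For a product of Stiefel manifolds, apply the gradient bound in each factor and sum the acceleration terms. ∎

## D Proof of Proposition 12

After rescaling, $\beta\le1$, $Kd\le1$ and $\ell\sqrt K\le1$. Condition (N0) holds, and $|\nabla V(x_0)|^2\le G_0$. With $\chi$ as in App. C.4, put
$$\psi(v)=\frac{\chi(\sqrt K|v|)}{\sqrt K|v|}\,v.$$
This is a clipping map with $|\psi|\le1/(2\sqrt K)$, $\|D\psi\|\le C$ and $\|D^2\psi\|\le C\sqrt K$.

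For $|w|\le1/(2\sqrt K)$, let $P_t$ be parallel transport along $\exp_y(tw)$, and put
$$\mathsf R_t=P_t^{-1}R(P_t\,\cdot\,,P_tw)P_tw.$$
Formula (10) holds with $\mathsf C$ and $\mathsf S$ equal to the values at $t=1$ of the solutions of $Z''=-\mathsf R_tZ$ with initial data $(I,0)$ and $(0,I)$. Since $\|\mathsf R_t\|\le K|w|^2$, Picard iteration gives
$$\max\{\|\mathsf C-I\|,\|\mathsf S-I\|\}\le\cosh(\sqrt K|w|)-1.$$
This proves (N1).

The same bound gives $\|J^{\rm hor}-J^{\rm ver}\|<\frac18$ when $\sqrt K|v|<\frac14$. The map $T$ preserves $|v|$, and
$$\mathbb P(\sqrt K|U|\ge\tfrac14)\le16Kdh\le16h.$$
So (N3) holds for small $c$.

For (N2), vary $w$ in a direction $u$. The variation field of the geodesic has norm at most $2|u|$. Commuting covariant derivatives shows that the covariant derivative of $P_t$ has norm at most $2K|w||u|\le\sqrt K|u|$. Consequently,
$$\|D\mathsf R_t[u]\|\le C\bigl(K^{3/2}|w|^2+K|w|\bigr)|u|\le C\sqrt K|u|.$$
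By Grönwall's inequality, $\mathsf C$ and $\mathsf S$ are $C\sqrt K$-Lipschitz in $w$.

The vector $b(w)=P_1^{-1}\nabla V(\exp_yw)$ has norm at most $\ell$ and is $(2\beta+\ell\sqrt K)$-Lipschitz. Hence $a^{\rm hor}=\mathsf C^{\mathrm T}b$ and $a^{\rm ver}=D\psi^{\mathrm T}\mathsf S^{\mathrm T}b$ are Lipschitz in $v$ with constant $C(\beta+\ell\sqrt K)\le C$. ∎

## E Proof of the lower bound

It suffices to work on $S^2$. Appending unit circles on which $V$ is constant preserves the argument, by tensorization of the LSI.

Let $\sigma$ be the uniform probability measure, and let $r>0$ be small. Choose $m\ge cr^{-2}$ disjoint closed caps of radius $2r$ that avoid $x_0$, with centers $z_1,\dots,z_m$. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$p=\log(5r^{-2}),\qquad V_j(x)=-p\,\varphi\bigl(\operatorname{dist}(x,z_j)/r\bigr).$$
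Each $V_j$ is $\beta$-smooth with $\beta=Cpr^{-2}$.

A cap of radius $r$ has $\sigma$-measure at least $r^2/5$, and a cap of radius $2r$ has measure at most $r^2$. So $\pi_j\propto e^{-V_j}\sigma$ gives the $j$th cap mass at least $1/2$, and
$$\tfrac16\le\frac{d\pi_j}{d\sigma}\le e^p.$$

**The LSI constant.** Let $u$ be smooth, and put $\tilde u=u-\mathbb E_{\pi_j}u$. Rothaus's lemma [BGL14] and Jensen's inequality give
$$\operatorname{Ent}_{\pi_j}(u^2)\le\operatorname{Ent}_{\pi_j}(\tilde u^2)+2\|\tilde u\|_{L^2(\pi_j)}^2\le2\|\tilde u\|_{L^4(\pi_j)}^2\le8\|u-\mathbb E_\sigma u\|^2_{L^4(\pi_j)}.$$
For $p\ge4$, the last norm is at most $e\,\|u-\mathbb E_\sigma u\|_{L^p(\sigma)}$.

Beckner's inequality on $S^2$ [Bec93] states that, for all $2\le p<\infty$,
$$\|u\|_{L^p(\sigma)}^2\le\|u\|_{L^2(\sigma)}^2+\frac{p-2}2\,\mathbb E_\sigma|\nabla u|^2.$$
Apply it to $u-\mathbb E_\sigma u$ and use the PI for $\sigma$. This gives
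$$\operatorname{Ent}_{\pi_j}(u^2)\le Cp\,\mathbb E_\sigma|\nabla u|^2\le6Cp\,\mathbb E_{\pi_j}|\nabla u|^2.$$
Hence $\sigma$ and all the $\pi_j$ satisfy an LSI with $\alpha=c/p$. Choose $r$ so that $1+\beta/\alpha=\kappa$. Then $m\ge c\kappa/\log^2\kappa$.

**Indistinguishability.** Run the algorithm on $V=0$. Because the caps are disjoint, there is an index $j$ such that, with probability at least $1-(q+1)/m$, neither a query nor the output lies in the $j$th cap.

On that event, the run on $V_j$ with the same random seed is identical. The total-variation error on $V_j$ is therefore at least $1/2-(q+1)/m$. An error of at most $1/4$ forces $q+1\ge m/4$. ∎
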